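\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{On/off driving on a slightly uneven random road:\\
a $4/3$ law for the value of preview}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a vehicle with an on/off engine and a start cost, driven at a
prescribed average speed within speed limits. Its data are $C^1$ and satisfy
a convexity assumption, and its optimal cycle on a flat road lies strictly
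inside the limits. The road has a small slope $\eps\xi$, where $\xi$ is
stationary, centered and bounded, with a finite range of dependence and a
spectrum that does not vanish at the harmonics of the cycle. We prove that,
for a driver who knows it in advance, this road is cheaper in the long run
than the flat one, by $\Gamma(\infty)\eps^{4/3}(1+o(1))$ per unit of
distance. A driver who sees a distance $R$ ahead saves
$\eps^{4/3}\Gamma(\eps^{2/3}R)(1+o(1))$ as $\eps\to0$ and $R\to\infty$. The
function $\Gamma$ is the value of a Brownian control problem. It is positive
and bounded, and its slope at the origin is explicit. In particular, any
fixed preview collects a vanishing fraction of the saving, and the preview
that is needed grows like $\eps^{-2/3}$ as the road gets flatter.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In a low-consumption race, a car covers a long distance at a prescribed
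average speed, with an engine that is either on or off and that loses some
energy at each start. Chambrion and Millerioux \cite{CM} showed, under a
convexity assumption, that the best way to drive on a uniform road is to
accelerate up to one speed, coast down to another, and repeat. On a real
road, their controller identifies the present dynamics every few seconds and
applies the cycle that would be optimal if this dynamics lasted forever. It
uses no information on the road ahead. As a reference value, they compute the
consumption on a flat road.

This note asks whether the flat value is a lower bound, and how far ahead a
driver has to look. Suppose that the slope is random, centered and of size
$\eps$. Along the flat cycle, the first order variation of the cost has mean
zero. One therefore expects an effect of order $\eps^2$, and one expects a
preview of a few cycles to be enough. Both expectations turn out to be wrong.

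Oscillation between two critical speeds is also known for trains with
discrete throttle settings \cite{CH}. For a known gradient and a fixed
sequence of settings, Howlett and Cheng \cite{HC} derived the necessary
conditions on the switching points. Engine start/stop with a preview of the
grade has been studied numerically, see for instance \cite{Yan}. The value of
preview is well understood in linear-quadratic control \cite{Yu,LLS}: it is
quadratic in the amplitude of the disturbance, and it converges geometrically
with the horizon, at a rate which does not depend on that amplitude.

The on/off vehicle behaves differently because its optimal cycle is not
isolated: it can be slid along the road. Sliding it by a fixed fraction of a
period over a distance $\ell$ costs about $1/\ell$, while a good placement of
the cycles with respect to the hills earns about $\eps\sqrt{\ell}$. The two
balance for $\ell\approx\eps^{-2/3}$. This heuristic and its exponents are
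those of weakly pinned elastic media, due to Larkin \cite{La}, Imry and Ma
\cite{IM}, and Fukuyama and Lee \cite{FL}. The underlying randomly forced
Hamilton--Jacobi equation appears in Feigel'man \cite{Fe}. It was studied
rigorously by E, Khanin, Mazel and Sinai \cite{EKMS}, and Seeger \cite{Se}
proved that white-in-time forcing strictly increases the effective
Hamiltonian. These works start from an elastic model, and their minimizers
know the whole environment. A controller who sees a Brownian motion a fixed
time ahead and pays a quadratic cost is treated by Bank, Dolinsky and
R\'asonyi \cite{BDR}, for a payoff that is linear in the controlled position.

For the vehicle, the elastic model has to be derived, for arbitrary switching
sequences and under the constraint on the average speed. Moreover, the
passage to a Brownian limit has to preserve what the driver knows at each
point. We carry out both steps. Under Assumptions \ref{A1} and \ref{A2}
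below, as $\eps\to0$, the best expected saving per unit of distance with
respect to the flat road is:
\begin{itemize}
\item $O(\eps^2)$ for every fixed preview $R$, in particular without preview;
\item asymptotic to $\sigma^2\eps^2R/(2K)$ when $1\ll R\ll\eps^{-2/3}$, with
explicit positive constants $\sigma$ and $K$;
\item asymptotic to $\Gamma(r)\eps^{4/3}$ when $R\sim r\eps^{-2/3}$;
\item asymptotic to $\Gamma(\infty)\eps^{4/3}$ when $R\gg\eps^{-2/3}$, and
when the whole road is known.
\end{itemize}
We know of no earlier result giving the order of this saving, or of the
preview that it requires, for a control problem with switching costs.

Section \ref{S2} sets the problem and states the main result (Proposition
\ref{main}). Section \ref{S3} reduces the problem, on every single road, to
the choice of the phase of the oscillation. Section \ref{S4} solves the phase
problem asymptotically and completes the proof. Section \ref{S5} describes
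the switching speeds of good strategies, finds the cheapest road with a given
slope bound, and returns to the prototype of \cite{CM}.

\section{Dynamics on a random road with infinite horizon}\label{S2}

\subsection{Statement of the optimal control problem}

We take the position $x\ge0$ as the independent variable. The speed $v$ and
the state $u\in\{0,1\}$ of the engine satisfy
\begin{equation}\label{dyn}
v\,v'=f_u(v)-\eps\,\xi(x),\qquad v(0)=V,\quad u(0)=1,
\end{equation}
where $f_0,f_1$ are the accelerations on a flat road and $\eps\xi$ is the
component of gravity along the road. The running engine draws the power
$h(v)$, and each start costs $\alpha>0$. If $N(L)$ is the number of starts in
$(0,L]$, the time and the energy spent up to the position $L$ are
\[
T(L)=\int_0^L\frac{\mathrm{d}x}{v},\qquad
C(L)=\int_0^L\frac{u\,h(v)}{v}\dd x+\alpha N(L).
\]

Let $\F_x$ be the completed $\sigma$-field generated by $(\xi(t))_{t\le x}$,
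and fix an interval $I$ of allowed speeds. For $R\in[0,\infty]$, a
\emph{strategy with preview $R$} is a right-continuous random control $u$,
with finitely many jumps on bounded intervals, such that $u(x)$ is
$\F_{x+R}$-measurable and $v(x)\in I$ for all $x$. It is \emph{admissible} if
$T(L)/L\to1/V$ almost surely.

\begin{problem}\label{P}
Find the infimum $m_\eps(R)$ of $\limsup_{L\to\infty}\E\,C(L)/L$ over the
admissible strategies with preview $R$.
\end{problem}

\subsection{Physical assumptions}

Put $\rho=1/f_1-1/f_0$ and $G=-hf_0/(f_1-f_0)$, so that $G\rho=h/f_1$. On a
flat road, one oscillation between the speeds $y\le z$ has duration, length
and cost
\[
T_0(y,z)=\int_y^z\rho\dd v,\quad L_0(y,z)=\int_y^z v\rho\dd v,\quad
C_0(y,z)=\alpha+\int_y^zG\rho\dd v .
\]

\begin{assumption}[vehicle]\label{A1}
\begin{enumerate}
\item $I$ is a compact interval in $(0,\infty)$, the functions $f_0,f_1,h$
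are $C^1$ on $I$, and $f_0<0<f_1$ on $I$.
\item $G$ is strictly convex on $I$.
\item Among the pairs $y<z$ in $I$ with $L_0=VT_0$, the ratio $C_0/L_0$
reaches its minimum $m_0$ at a pair $(a,b)$ of interior points of $I$.
\end{enumerate}
\end{assumption}

The function $-G$ is the function $F$ of \cite{CM}. We write
$\Lambda=L_0(a,b)$ for the length of the optimal cycle and
$\omega=2\pi/\Lambda$. Note that $a<V<b$.

\begin{assumption}[road]\label{A2}
\begin{enumerate}
\item The process $(\xi(x))_{x\in\mathbf R}$ is stationary and
right-continuous, with $|\xi|\le1$ and $\E\,\xi(0)=0$.
\item There is $d>0$ such that, for every $x$, $(\xi(t))_{t\ge x+d}$ is
independent of $\F_x$.
\item With $\kappa(t)=\E[\xi(0)\xi(t)]$, the spectral density
$S(k)=\int\kappa(t)e^{-ikt}\dd t$ satisfies $S(j\omega)>0$ for all integers
$j\ne0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Here is an example. Attach independent fair signs to the points of a Poisson
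process of rate $1$. Let $\xi(x)$ be the sign of the last point in $(x-d,x]$,
and $0$ if there is none. Then $\kappa(t)=(e^{-|t|}-e^{-d})_+$ is convex on
$(0,\infty)$, and
$S(k)=2k^{-2}\int_{(0,d]}(1-\cos kt)\,\kappa''(\mathrm{d}t)>0$ for all
$k\ne0$.
\end{remark}

Throughout, $\eps\le\frac12\min_{u,v}|f_u(v)|$. Hence $v$ is monotone between
two switches, and the distance between two switches is bounded above. The
letter $c$ denotes positive constants that depend only on the vehicle, on $V$
and on $d$; further dependences are shown by an index.

\subsection{Preliminaries}

\subsubsection{Stiffness and sensitivity of the flat cycle}

The gradient of $L_0-VT_0$ does not vanish at $(a,b)$. By the Lagrange rule,
there is $\lambda$ such that, with $\gamma=m_0+\lambda/V$, the function
\[
D(y,z)=C_0+\lambda T_0-\gamma L_0=\alpha+\int_y^zq\dd v,\qquad
q=\rho\,(G+\lambda-\gamma v),
\]
vanishes at $(a,b)$ together with its gradient. Thus $q(a)=q(b)=0$. By strict
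convexity, $q<0$ on $(a,b)$, $q>0$ outside $[a,b]$, and $q'(a)<0<q'(b)$. It
follows that $D(y,z)$ is the integral of $|q|$ over the symmetric difference
of $[y,z]$ and $[a,b]$. The function $D$ is $C^2$, with Hessian
$\mathrm{diag}(|q'(a)|,q'(b))$ at $(a,b)$. By compactness, for all $y\le z$
in $I$,
\begin{equation}\label{coer}
c^{-1}D(y,z)\le(y-a)^2+(z-b)^2\le c\,D(y,z).
\end{equation}
The \emph{stiffness} $K>0$ of the cycle is defined by
\begin{equation}\label{K}
\frac{\Lambda}{K}=\frac{a^2\rho(a)^2}{|q'(a)|}+\frac{b^2\rho(b)^2}{q'(b)} .
\end{equation}

For $v\in I$, put
\[
\psi_u(v)=\frac{u\,h(v)+\lambda-\gamma v}{v f_u(v)},\quad
\phi_1(v)=\int_V^v\frac{w\dd w}{f_1(w)},\quad
\phi_0(v)=\phi_1(b)+\int_b^v\frac{w\dd w}{f_0(w)} .
\]
The flat cycle is in the state $(v,u)$ at the position $\phi_u(v)$ modulo
$\Lambda$. Since $v(\psi_1-\psi_0)=q$ vanishes at $a$ and $b$, the formula
\[
\Psi(\phi_u(v))=\psi_u(v)\qquad(a\le v\le b,\ u=0,1)
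\]
defines a $\Lambda$-periodic, continuous, piecewise $C^1$ function $\Psi$. It
is the price of a small slope at each point of the cycle. It is not constant,
because $q<0$ on $(a,b)$. Write
$\hat g_j=\Lambda^{-1}\int_0^\Lambda g(x)e^{-ij\omega x}\dd x$, and set
\begin{equation}\label{sigma}
Q(g)=\sum_{j\in\mathbf Z}|\hat g_j|^2S(j\omega),\qquad \sigma^2=Q(\Psi')>0 .
\end{equation}
The third item of Assumption \ref{A2} is used only to ensure $\sigma>0$.

\subsubsection{The folded road}

Let $H$ be the real space $L^2(\mathbf R/\Lambda\mathbf Z)$, and write
$g_\vartheta=g(\cdot+\vartheta)$. The curve $\vartheta\mapsto\Psi_\vartheta$
is $C^1$ in $H$, with derivative $\Psi'_\vartheta$. Winding the road around
the circle, we define $Z(x)\in H$ by
$\langle g,Z(x)\rangle=\int_0^x\xi(t)g(t)\dd t$.

\begin{lemma}\label{mom}
For $x,\ell\ge0$ and every bounded $g\in H$,
\[
\E\|Z(x+\ell)-Z(x)\|^4\le c\,\ell^2,\qquad
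\big|\E\langle g,Z(x+\ell)-Z(x)\rangle^2-\ell\,Q(g)\big|\le c\|g\|_\infty^2 .
\]
\end{lemma}

\pf The value of $Z(x+\ell)-Z(x)$ at $t$ is the sum of the $\xi(t+k\Lambda)$
with $t+k\Lambda\in(x,x+\ell]$. If $\ell\le\Lambda$, the squared norm is at
most $\ell$. Otherwise the sum has at most $2\ell/\Lambda$ terms. It splits
into $\lceil d/\Lambda\rceil$ sums of independent, centered, bounded
variables, so its fourth moment is at most $c\ell^2$. Jensen's inequality in
$t$ gives the first bound.

The variance in the second bound is $\iint_{[x,x+\ell]^2}\kappa(t-s)g(s)g(t)$.
The function $\kappa$ is supported in $[-d,d]$, and
$s\mapsto g(s)\int\kappa(t)g(s+t)\dd t$ is bounded and periodic with mean
$Q(g)$. \epf

Applying the lemma to the real trigonometric basis and letting
$\ell\to\infty$, we get $\sum_jS(j\omega)<\infty$. Hence there is a Brownian
motion $W$ with values in $H$ such that $\E\langle g,W(s)\rangle^2=sQ(g)$.
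Its law is invariant under the translations of the circle.

\subsubsection{The limit problem}

A \emph{phase} is a real random function $\theta$, defined on $[0,\infty)$ or
on some $[0,\ell]$, with $\theta(0)=0$, which is Lipschitz with a
deterministic constant. For a continuous path $X$ in $H$, integration by
parts defines
\begin{equation}\label{ibp}
\int_s^{s'}\!\langle\Psi_\theta,\mathrm{d}X\rangle=
\langle\Psi_{\theta(s)},X(s')-X(s)\rangle
+\int_s^{s'}\!\theta'(t)\langle\Psi'_{\theta(t)},X(s')-X(t)\rangle\dd t .
\end{equation}
This integral is additive over intervals. For $X=Z$ it equals
$\int_s^{s'}\xi(x)\Psi(x+\theta(x))\dd x$. The payoff and the elastic cost of
a phase are
\[
P_\ell(\theta;X)=-\frac1\ell\,\E\int_0^\ell\langle\Psi_\theta,\mathrm{d}X\rangle,
\qquad A_\ell(\theta)=\frac K{2\ell}\,\E\int_0^\ell\theta'^2 ,
\]
and $P_\ell-A_\ell$ is its \emph{gain}. A phase on $[0,\ell]$ has
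\emph{preview $r$ for $W$} if $\theta(s)$ is a measurable function of $W$
restricted to $[0,\min(s+r,\ell)]$. For $0<r\le\infty$, we set
\begin{equation}\label{Gamma}
\Gamma(r)=\sup\big\{P_\ell(\theta;W)-A_\ell(\theta):\ \ell>0,\
\theta\text{ has preview $r$ for $W$}\big\}.
\end{equation}
This function depends on the road only through the numbers $S(j\omega)$.

\subsection{Main result}

Let $\Delta(\eps,R)=m_0-m_\eps(R)$ be the saving with respect to the flat
road.

\begin{proposition}\label{main}
Under Assumptions \ref{A1} and \ref{A2}, the following hold.
\begin{enumerate}
\item[(i)] For $\eps$ small enough and all finite $R$,
$|\Delta(\eps,R)|\le c\,\eps^2(1+R)$.
\item[(ii)] The function $\Gamma$ is positive, finite, nondecreasing and
continuous on $(0,\infty]$, and $\Gamma(r)/r\to\sigma^2/(2K)$ as $r\to0$.
\item[(iii)] If $\eps\to0$ and $R\to\infty$ in any manner, $R=\infty$ being
allowed, then
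\[
\frac{\Delta(\eps,R)}{\eps^{4/3}\,\Gamma(\eps^{2/3}R)}\longrightarrow1 .
\]
\end{enumerate}
\end{proposition}

The proof occupies Sections \ref{S3} and \ref{S4}.

\section{Reduction to the phase of the oscillation}\label{S3}

The estimates of this section hold road by road. They use only Assumption
\ref{A1} and the fact that $\xi$ is measurable with $|\xi|\le1$. A phase has
\emph{preview $R$} if $\theta(x)$ is $\F_{x+R}$-measurable.

\subsection{Energy balance}

Let $\D(L)\ge0$ be the sum of $D(y,z)$ over the coasting arcs completed in
$[0,L]$, where $z$ and $y$ are the initial and final speeds of the arc.

\begin{lemma}\label{bal}
For every strategy, uniformly in $L$,
\[
C(L)-m_0L+\lambda\Big(T(L)-\frac LV\Big)
=\D(L)+\eps\int_0^L\xi\,\psi_u(v)\dd x+O(1).
\]
\end{lemma}

\pf The left-hand side is $\alpha N(L)+\int_0^L\psi_uf_u\dd x$. By
\eqref{dyn},
\[
\psi_uf_u=v\psi_1(v)v'-(1-u)q(v)v'+\eps\xi\psi_u(v).
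\]
The first term is the derivative of a bounded function. On a completed
coasting arc the second one integrates to $\int_y^zq$, and the start that
ends the arc adds $\alpha$. An unfinished arc contributes $O(1)$. \epf

To compare a trajectory with the flat cycle, put
\[
\Theta(x)=\phi_{u(x)}(v(x))+\Lambda N(x)-x .
\]
Let $x_1<x_2<\cdots$ be the switching points. Let $\bar v_i=a$ if the engine
starts at $x_i$ and $\bar v_i=b$ if it stops, and let $e_i=v(x_i)-\bar v_i$.
Then $\Theta(0)=0$, and
\begin{equation}\label{jump}
\Theta'=-\frac{\eps\xi}{f_u(v)}\ \text{ between switches},\qquad
|\Theta(x_i)-\Theta(x_i^-)|=\Big|\int_{\bar v_i}^{\bar v_i+e_i}v\rho\dd v\Big| .
\end{equation}
The Lipschitz functions $\psi_u$ and $\Psi\circ\phi_u$ agree on $[a,b]$, and
on $[x_i,x_{i+1}]$ the distance from $v$ to $[a,b]$ is at most
$|e_i|+|e_{i+1}|$. Therefore
\begin{equation}\label{sens}
\int_0^L|\psi_u(v)-\Psi(x+\Theta)|\dd x\le c\sum_{x_i\le L}|e_i|+c .
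\end{equation}

\subsection{The phase of an arbitrary strategy}

\begin{lemma}\label{proj}
For every $\eta\in(0,1)$ there are $M$ and $c_\eta$ with the following
property. For $\eps$ small enough, every strategy with preview $R$ has an
associated phase $\theta$ with preview $R+M$ such that $|\theta'|\le\Lambda/M$
and, for all $L$,
\begin{align}
\frac K2\int_0^L\theta'^2&\le(1+\eta)\D(L)+c_\eta(\eps^2L+1),\label{p1}\\
\eps\int_0^L|\psi_u(v)-\Psi(x+\theta)|&\le\eta\,\D(L)+c_\eta(\eps^2L+1).
\label{p2}
\end{align}
\end{lemma}

\pf Let $\beta=(1+\eta)^{1/6}$. Given $\delta>0$, call the switch $x_i$
\emph{regular} if $|e_i|\le\delta$, and put
$D_i=\frac12|q'(\bar v_i)|\min(|e_i|,\delta)^2$. For $\delta$ and then $\eps$
small enough, three facts hold.
\begin{enumerate}
\item[(a)] $\sum_{x_i\le L}D_i\le\beta\D(L)+c$. Indeed, the two ends of a
coasting arc contribute at most $\beta D(y,z)$. This follows from Taylor's
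formula in a fixed neighborhood of $(a,b)$. Outside of it, $D$ is bounded
below and the $D_i$ are $O(\delta^2)$.
\item[(b)] At a regular switch, $\Theta$ jumps by at most
$\beta\,\bar v_i\rho(\bar v_i)|e_i|$.
\item[(c)] Three consecutive regular switches span a distance at least
$\Lambda/\beta$.
\end{enumerate}

Cut the road into the blocks $(kM,(k+1)M]$. Let $\theta$ be affine on each
block, with the increment of $\Theta$ over the block reduced modulo $\Lambda$
to $[-\Lambda/2,\Lambda/2)$. This phase has preview $R+M$. An incomplete
block changes only $c_\eta$, so we may assume that $M$ divides $L$.

Consider a block $B$ whose switches are all regular. By (c), it contains at
most $\beta M/\Lambda+1\le\beta^2M/\Lambda$ switches of each kind, if $M$ is
large. By (b), \eqref{K} and the Cauchy--Schwarz inequality, the square of
the sum of the jumps in $B$ is at most
\[
\beta^2\sum_{x_i\in B}\frac{\bar v_i^2\rho(\bar v_i)^2}{|q'(\bar v_i)|}
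\cdot\sum_{x_i\in B}2D_i\ \le\ \beta^4\,\frac{2M}K\sum_{x_i\in B}D_i .
\]
The continuous part of $\Theta$ varies by at most $c\eps M$ in $B$. Hence
\[
\frac K2\int_B\theta'^2\le\beta^5\sum_{x_i\in B}D_i+c_\eta\eps^2M .
\]
The same inequality holds if $B$ contains an irregular switch and $M$ is
large, since the left-hand side is at most $K\Lambda^2/(8M)$ and
$D_i\ge\delta^2/c$ for that switch. Summing and using (a) gives \eqref{p1}.

In any block, the distance from $\Theta-\theta$ to $\Lambda\mathbf Z$ is at
most twice the variation of $\Theta$ in the block. By \eqref{jump} and
\eqref{sens}, the left-hand side of \eqref{p2} is at most
$c_\eta(\eps\sum|e_i|+\eps^2L+1)$. Since $|e_i|\le c_\delta\sqrt{D_i}$, each
term $c_\eta\eps|e_i|$ is at most $\frac\eta4D_i+c'_\eta\eps^2$. Grouping the
switches in consecutive triples and using (c), we see that their number is at
most $c(L+1)+c_\delta\sum D_i$. For small $\eps$ the total is therefore at
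most $\frac\eta2\sum D_i+c''_\eta(\eps^2L+1)$, and (a) gives \eqref{p2}. \epf

\subsection{A strategy that follows a given phase}

The two switching speeds give two degrees of freedom per cycle. We use one of
them to follow the phase and the other to stay on schedule.

\begin{lemma}\label{real}
Let $\eta\in(0,1)$, and let $\eps$ be small enough, depending on $\eta$. For
every bounded phase $\theta$ on $[0,\infty)$ with preview $R$ and
$|\theta'|\le\eps^{1/2}$, there is an admissible strategy with preview $R$
such that, for all $L$, $|T(L)-L/V|\le c(1+\sup|\theta|)$ and
\[
\D(L)+\eps\int_0^L\xi\psi_u(v)\le(1+\eta)\frac K2\int_0^L\theta'^2
+\eps\int_0^L\xi\,\Psi(x+\theta)+c_\eta(\eps^2L+1).
\]
\end{lemma}

\pf At $(a,b)$, the differentials $\mathrm{d}L_0=(-a\rho(a),b\rho(b))$ and
$\mathrm{d}T_0=(-\rho(a),\rho(b))$ are independent. Choose $\mathbf n$ with
$\mathrm{d}L_0(\mathbf n)=0$ and $\mathrm{d}T_0(\mathbf n)=1$, and put
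\[
\mathbf p=\frac K\Lambda\Big(-\frac{a\rho(a)}{|q'(a)|},\frac{b\rho(b)}{q'(b)}\Big),
\qquad \nu=\mathrm{d}T_0(\mathbf p).
\]
By \eqref{K}, $\mathrm{d}L_0(\mathbf p)=1$, and the Hessian of $D$ satisfies
$D''(\mathbf p,\mathbf p)=K/\Lambda$ and $D''(\mathbf p,\mathbf n)=0$.

\emph{Description of the strategy.} Cycle number $k\ge0$ begins at a position
$X_k$, with $v=V$ and the engine on. Thus $X_0=0$ and
$\Theta(X_k)=k\Lambda-X_k$. At $X_k$, compute
\[
s_k=\Theta(X_k)-\theta(X_k),\qquad
\tau_k=\frac{k\Lambda}V-T(X_k)-\nu\,\Theta(X_k),
\]
and $(a_k,b_k)=(a,b)+s_k\mathbf p+\tau_k\mathbf n$. Accelerate to $b_k$, coast
to $a_k$, and accelerate to $V$, which defines $X_{k+1}$. This rule has
preview $R$.

\emph{Well-posedness.} Suppose that $|s_k|,|\tau_k|\le3\Lambda\eps^{1/2}$,
which is true for $k=0$. For small $\eps$, the speeds $a_k<V<b_k$ lie in $I$.
Since $L_0$ and $T_0$ are $C^2$,
\[
X_{k+1}-X_k=\Lambda+s_k+O(\eps),\qquad
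T(X_{k+1})-T(X_k)=\frac\Lambda V+\nu s_k+\tau_k+O(\eps).
\]
The first relation gives $\Theta(X_{k+1})=\Theta(X_k)-s_k+O(\eps)
=\theta(X_k)+O(\eps)$. With $w_k=\int_{X_k}^{X_{k+1}}|\theta'|$, we obtain
\begin{equation}\label{dead}
|s_{k+1}|\le w_k+c\eps,\qquad|\tau_{k+1}|\le c\eps .
\end{equation}
As $w_k\le2\Lambda\eps^{1/2}$, the induction continues. Moreover
$T(X_k)-X_k/V=(1/V-\nu)\Theta(X_k)-\tau_k$. This proves the bound on the
delay, hence admissibility.

\emph{Cost.} Uniformly in $k$, as $\eps\to0$,
\[
D(a_k,b_k)\le(1+o(1))\frac K{2\Lambda}s_k^2+c\eps^2,\qquad
w_k^2\le(\Lambda+o(1))\int_{X_k}^{X_{k+1}}\theta'^2 .
\]
With \eqref{dead}, this gives
$\D(L)\le(1+\frac\eta2)\frac K2\int_0^L\theta'^2+c_\eta(\eps^2L+1)$. In cycle
$k$, the two numbers $|e_i|$ and the function $|\Theta-\theta|$ are at most
$c(|s_k|+w_k+\eps)$. By \eqref{sens} and \eqref{dead},
\[
\eps\int_0^L|\psi_u(v)-\Psi(x+\theta)|\le c\,\eps\int_0^L|\theta'|+c(\eps^2L+1).
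\]
We conclude with $c\,\eps|\theta'|\le\frac{\eta K}4\theta'^2+c_\eta\eps^2$. \epf

\section{Optimal phase with a given preview}\label{S4}

Define
\begin{align*}
\overline g(\eps,R)&=\sup_\theta\ \limsup_{L\to\infty}\
\big(\eps P_L(\theta;Z)-A_L(\theta)\big),\\
\underline g(\eps,R)&=\sup_\theta\ \liminf_{L\to\infty}\
\big(\eps P_L(\theta;Z)-A_L(\theta)\big).
\end{align*}
The first supremum is over all the phases with preview $R$. The second one is
over those which are bounded by a deterministic constant and satisfy
$|\theta'|\le\eps^{1/2}$. The phase $\theta=0$ shows that
$0\le\underline g\le\overline g$. Put $t_+=1+\eta$ and
$t_-=(1-\eta)/(1+\eta)$. For small $\eps$, Lemmas \ref{bal}, \ref{proj} and
\ref{real} give
\begin{equation}\label{sand}
t_+\,\underline g(\eps/t_+,R)-c_\eta\eps^2\ \le\ \Delta(\eps,R)\ \le\
t_-\,\overline g(\eps/t_-,R+M)+c_\eta\eps^2 .
\end{equation}
It remains to estimate $\underline g$ and $\overline g$.

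\subsection{Estimates for short previews}

Over a short preview the phase hardly moves, so the payoff is almost linear.
The completion of the square below is the risk-neutral form of the trade-off
studied in \cite{BDR}.

\begin{lemma}\label{short}
For all $\eps$ and finite $R$, $\overline g(\eps,R)\le c\,\eps^2(1+R)$. If
$R\to\infty$ and $\eps^{2/3}R\to0$, then $\underline g(\eps,R)$ and
$\overline g(\eps,R)$ are both asymptotic to $\sigma^2\eps^2R/(2K)$.
\end{lemma}

\pf Put $R'=R+d$ and
\[
Y(x,\vartheta)=\int_x^{x+R'}\xi(t)\Psi'(t+\vartheta)\dd t
=\langle\Psi'_\vartheta,Z(x+R')-Z(x)\rangle .
\]
Let $\theta$ have preview $R$, and set $\theta=0$ on the negative axis. Since
$\theta(t-R')$ is independent of the centered variable $\xi(t)$,
\[
\E[\xi(t)\Psi(t+\theta(t))]
=\E\int_{t-R'}^t\xi(t)\Psi'(t+\theta(x))\,\theta'(x)\dd x .
\]
Write $\E_L=L^{-1}\E\int_0^L\mathrm{d}x$. By Fubini's theorem,
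$P_L=-\E_L[\theta'\,Y(x,\theta(x))]+O(1/L)$, where the last term depends only
on $R'$ and on the bound on $|\theta'|$. Hence
\begin{equation}\label{square}
\eps P_L-A_L=\frac{\eps^2}{2K}\E_L\,Y(x,\theta(x))^2
-\frac K2\,\E_L\Big(\theta'+\frac\eps KY(x,\theta(x))\Big)^2+O(1/L).
\end{equation}
Lemma \ref{mom} gives $\E\sup_\vartheta Y(x,\vartheta)^2\le cR'$, and the
first claim follows.

For the second claim we use the inequality
\begin{equation}\label{mod}
|Y(x,\vartheta)-Y(x,\vartheta')|\le
\varpi(\vartheta-\vartheta')\,\|Z(x+R')-Z(x)\|,
\end{equation}
where $\varpi(\vartheta)=\|\Psi'_\vartheta-\Psi'\|$ is bounded and tends to
$0$ with $\vartheta$.

\emph{Upper bound.} Only the large $L$ with $\eps P_L\ge A_L$ matter. For
these, $A_L\le c\eps\sqrt{R'A_L}+O(1/L)$, so $A_L\le c\eps^2R'$ and
\[
\E_L|\theta(x)-\theta(x-R')|^2\le cR'^2A_L\le c\,\eps^2R'^3\longrightarrow0 .
\]
Thus $\E_L\,\varpi(\theta(x)-\theta(x-R'))^4\to0$, uniformly in $\theta$. By
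\eqref{mod}, Lemma \ref{mom} and the Cauchy--Schwarz inequality,
\[
\E_L|Y(x,\theta(x))-Y(x,\theta(x-R'))|^2=o(R).
\]
Now $\theta(x-R')$ is independent of $Y(x,\cdot)$, so Lemma \ref{mom} gives
$\E\,Y(x,\theta(x-R'))^2=\sigma^2R'+O(1)$. The upper bound follows from
\eqref{square}.

\emph{Lower bound.} Let $Y_0(x)=\int_x^{x+R}\xi(t)\Psi'(t)\dd t$, and let
$Y_1$ be $Y_0$ truncated at $\pm\eps^{-1/3}$. Put
$\ell=(R\eps^{-2/3})^{1/2}$, and define a phase with preview $R$ by
\begin{equation}\label{filter}
\theta'=-\frac\eps K\,Y_1-\frac\theta\ell,\qquad\theta(0)=0 .
\end{equation}
Then $|\theta|\le\ell\eps^{2/3}/K\to0$ and
$|\theta'|\le2\eps^{2/3}/K\le\eps^{1/2}$. The following estimates are uniform
in $x$. By \eqref{mod}, $\E|Y(x,\theta(x))-Y_0(x)|^2=o(R)$. By Lemma
\ref{mom},
\[
\E\,Y_0^2=\sigma^2R+O(1),\qquad
\E|Y_0-Y_1|^2\le\eps^{2/3}\,\E\,Y_0^4\le c\,\eps^{2/3}R^2=o(R).
\]
Finally,
$\theta(x)/\ell=-\frac\eps K\int_0^x\ell^{-1}e^{-(x-t)/\ell}Y_1(t)\dd t$. The
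process $Y_0$ is centered, and uncorrelated at distances larger than $R'$.
With $Y_0$ in place of $Y_1$, the integral therefore has second moment at
most $cRR'/\ell=o(R)$. Hence $\E(\theta/\ell)^2=o(\eps^2R)$. In
\eqref{square}, the first term is thus asymptotic to $\sigma^2\eps^2R/(2K)$,
and the second one is $o(\eps^2R)$. \epf

\subsection{Estimates for long previews}

Put $n=\eps^{-2/3}$ and $Z^n(s)=n^{-1/2}Z(ns)$. A phase $\tilde\theta$ has
\emph{preview $r$ for $Z^n$} if $\tilde\theta(s)$ is
$\F_{n(s+r)}$-measurable. With $\tilde\theta(s)=\theta(ns)$, the preview $R$
becomes $R/n$, and
\begin{equation}\label{scale}
\eps P_{n\ell}(\theta;Z)-A_{n\ell}(\theta)
=\eps^{4/3}\big(P_\ell(\tilde\theta;Z^n)-A_\ell(\tilde\theta)\big).
\end{equation}

Let $X$ be $Z^n$ or $W$. In both cases $\E\|X(s')-X(s)\|^2\le c|s'-s|$.
Suppose that $\delta$ divides $\ell$, and let
$\mathrm{d}_kX=X((k+1)\delta)-X(k\delta)$. As in \cite[Section 3.1]{Se}, we
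apply \eqref{ibp} on each interval of the grid. By the Cauchy--Schwarz
inequality, every phase satisfies
\begin{equation}\label{grid}
\Big|P_\ell(\theta;X)+\frac1\ell\,\E\sum_{0\le k<\ell/\delta}
\langle\Psi_{\theta(k\delta)},\mathrm{d}_kX\rangle\Big|
\le c\sqrt{\delta A_\ell(\theta)} .
\end{equation}
Take $\delta\in[\frac12,1]$ if $\ell\ge1$. Otherwise take $\delta=\ell$, for
which the sum has mean zero. We get $P_\ell\le c(1+\sqrt{A_\ell})$, so that
\begin{equation}\label{apriori}
P_\ell\ge A_\ell\quad\Longrightarrow\quad0\le A_\ell\le P_\ell\le c .
\end{equation}

\subsubsection{Properties of the limit problem}

\begin{lemma}\label{limit}
The function $\Gamma$ is nonnegative, finite, nondecreasing and continuous on
$(0,\infty]$. The supremum \eqref{Gamma} is unchanged if one imposes
$\theta(\ell)=0$.
\end{lemma}

\pf The phase $\theta=0$ gives $\Gamma\ge0$. Monotonicity is clear, and
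finiteness follows from \eqref{apriori}. A phase on $[0,\ell]$ with infinite
preview has preview $\ell$, so $\Gamma(\infty)=\sup_{r<\infty}\Gamma(r)$.
Brownian scaling by a factor $t$ turns the preview $r$ into $tr$, and $(P,A)$
into $(t^{-1/2}P,t^{-2}A)$. By \eqref{apriori},
$|\Gamma(tr)-\Gamma(r)|\le c|t-1|$ for $\frac12\le t\le2$. This proves
continuity.

Let $\theta=\theta[W]$ be a phase on $[0,\ell]$ with preview $r$. We first
construct its mirror image. Write $\hat\Psi_j=|\hat\Psi_j|e^{i\beta_j}$ with
$\beta_{-j}=-\beta_j$ for $j\ne0$. Let $J$ fix the constants, and replace
$\hat g_j$ by $e^{2i\beta_j}\overline{\hat g_j}$ for $j\ne0$. This is an
orthogonal involution of $H$ which preserves $Q$, and
$J\Psi_\vartheta=\Psi_{-\vartheta}$. Hence $\theta^-[W]=-\theta[JW]$ has the
same preview and the same gain as $\theta$, and
$\E\,\theta^-(\ell)=-\E\,\theta(\ell)$.

Next, use $\theta$ and $\theta^-$ alternately on $2k$ consecutive intervals
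of length $\ell$. On an interval that begins with the phase $\vartheta$,
apply the rule to the increments of $W$ translated by $-\vartheta$, and add
$\vartheta$ to the result. The value $\vartheta$ depends only on the earlier
intervals, so the translated increments are independent copies of $W$. Each
interval thus has the gain of $\theta$. The final phase $\vartheta_k$ is a
sum of $2k$ independent bounded variables whose means cancel, so
$\E\,\vartheta_k^2=O(k)$.

Last, return linearly to $0$ in time $\sqrt k$. This leg is independent of
the increments of $W$ that it meets, so its payoff has mean zero. Its total
expected elastic cost is $O(\sqrt k)$. As $k\to\infty$, the gain of the whole
path tends to that of $\theta$. \epf

\subsubsection{Exchanging the road and the Brownian motion}

\begin{lemma}\label{transfer}
Let $\delta,\eta>0$. For $n\ge n_0(\delta,\eta)$, the following holds for all
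multiples $\ell$ of $\delta$, all $r\le\infty$, and $(X,X^*)$ equal to
$(Z^n,W)$ or to $(W,Z^n)$. For every phase $\theta$ on $[0,\ell]$ with preview
$r$ for $X$, there is a phase $\theta^*$ on $[0,\ell]$ with preview
$r+2\delta$ for $X^*$ such that
\[
P_\ell(\theta^*;X^*)-A_\ell(\theta^*)\ \ge\
P_\ell(\theta;X)-A_\ell(\theta)-c\sqrt{\delta A_\ell(\theta)}-\eta .
\]
The bound on $|\theta'|$ also holds for $\theta^*$, and $\theta^*(\ell)=0$ if
$\theta(\ell)=0$.
\end{lemma}

\pf Let $\Pi$ be the projection of $H$ onto the trigonometric polynomials of
some large degree. Put
\[
\zeta_k^W=\Pi\,\mathrm{d}_kW,\qquad
\zeta_k^{Z^n}=\Pi\big(Z^n((k+1)\delta)-Z^n(k\delta+d/n)\big).
\]
For each noise, $\zeta_k$ is known at time $(k+1)\delta$, and
$(\zeta_j)_{j\ge k}$ is independent of all that is known at time $k\delta$.
Replacing $\mathrm{d}_kX$ by $\zeta_k^X$ in \eqref{grid} adds an error at most
$c\delta^{-1/2}\|\Psi-\Pi\Psi\|+c\delta^{-1}n^{-1/2}$. We fix $\Pi$ so that
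this is at most $\eta/3$ for large $n$.

We use the central limit theorem of \cite{HR}: if a real sequence is
stationary, bounded, centered and has a finite range of dependence, then its
partial sums, divided by the square root of the number of terms, converge in
law to the centered Gaussian with the limiting variance. Apply it to the
linear forms of the sequence $\Pi(Z((i+1)\Lambda)-Z(i\Lambda))$. By Lemma
\ref{mom}, $\zeta_0^{Z^n}$ converges in law to $\zeta_0^W$. The second
moments are bounded, so the convergence also holds in the $L^1$ Wasserstein
distance. It is uniform in $k$, because $\zeta_k^{Z^n}$ has the law of a
translate of $\zeta_0^{Z^n}$, and the law of $\zeta_k^W$ is translation
invariant.

We can therefore choose, with independent uniform variables $U_k$, functions
$\tilde\zeta_k$ of $(\zeta_k^{X^*},U_k)$ which have the law of $\zeta_k^X$
and satisfy $\|\Psi\|\,\E\|\tilde\zeta_k-\zeta_k^{X^*}\|\le\eta\delta/3$. The
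sequences $\tilde\zeta$ and $\zeta^X$ have the same law, since both have
independent terms.

Let $\theta_k=\theta(k\delta)$ and $p=\lceil r/\delta\rceil$; below, the
indices $j$ are less than $\ell/\delta$. The family consisting of
$\theta_0,\dots,\theta_k$ and $(\zeta_j^X)_{j<k+p}$ is independent of
$(\zeta_j^X)_{j\ge k+p}$. So the conditional law of $\theta_k$, given
$\theta_0,\dots,\theta_{k-1}$ and all of $\zeta^X$, does not involve
$(\zeta_j^X)_{j\ge k+p}$. Draw $\theta_0^*,\theta_1^*,\dots$ successively from
these conditional laws, with $\tilde\zeta$ in place of $\zeta^X$, using new
independent uniform variables. Then $((\theta_k^*),\tilde\zeta)$ has the law
of $((\theta_k),\zeta^X)$.

Let $\theta^*$ be the linear interpolant of the $\theta^*_k$. It keeps the
slope bound and the end condition, and $A_\ell(\theta^*)\le A_\ell(\theta)$ by
Jensen's inequality. Applying \eqref{grid} to both phases gives the stated
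inequality. Apart from the auxiliary variables, $\theta^*(s)$ depends only on
$X^*$ up to time $\min(s+r+2\delta,\ell)$. By Fubini's theorem, we can fix
the auxiliary variables at values for which the gain is at least its mean and
the constraints hold almost surely. \epf

\begin{lemma}\label{long}
If $\eps\to0$ and $\eps^{2/3}R\to r\in(0,\infty]$, then
$\eps^{-4/3}\underline g(\eps,R)$ and $\eps^{-4/3}\overline g(\eps,R)$ both
tend to $\Gamma(r)$.
\end{lemma}

\pf In the definition of $\overline g$ the integrands are bounded, so we may
restrict $L$ to the multiples of $n\delta$. By \eqref{scale}, \eqref{apriori}
and Lemma \ref{transfer},
\[
\eps^{-4/3}\,\overline g(\eps,R)\le\Gamma(R/n+2\delta)+c\sqrt\delta+\eta
\]
for large $n$. The upper bound follows from the continuity of $\Gamma$.

For the lower bound, fix a finite $r'<r$. By Lemma \ref{limit}, there is a
phase on some $[0,\ell]$, with preview $r'$ for $W$, which ends at $0$ and
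has gain at least $\Gamma(r')-\eta$. Apply Lemma \ref{transfer} with a small
$\delta$ dividing $\ell$, and undo the scaling. For large $n$, we obtain a
phase on $[0,n\ell]$ with preview $R$ which vanishes at both ends. Its slope
is $O(1/n)$, hence at most $\eps^{1/2}$, and it satisfies
$\eps P_{n\ell}-A_{n\ell}\ge\eps^{4/3}(\Gamma(r')-3\eta)$.

Extend it by $0$ up to the next multiple $L_1$ of $\Lambda$; this adds
nothing to the expected total payoff. Then repeat the rule on each interval
$[kL_1,(k+1)L_1]$, applied to the shifted road. By the stationarity of $\xi$
and the periodicity of $\Psi$, all these intervals contribute equally. The
resulting phase is bounded, and $L_1/(n\ell)\to1$. Hence
$\liminf\eps^{-4/3}\underline g\ge\Gamma(r')-3\eta$. Let $\eta\to0$ and
$r'\to r$. \epf

\subsection{Completion of the proof of Proposition \ref{main}}

Item (i) follows from \eqref{sand} with $\eta=\frac12$, from
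$\underline g\ge0$ and from Lemma \ref{short}.

For (ii), let $r_k\to0$. By Lemma \ref{long}, we can choose $\eps_k$ so small
that $R_k=r_k\eps_k^{-2/3}\ge k$ and
$|\eps_k^{-4/3}\,\overline g(\eps_k,R_k)-\Gamma(r_k)|\le r_k/k$. Lemma
\ref{short} then gives $\Gamma(r_k)/r_k\to\sigma^2/(2K)$. Since $\sigma>0$
and $\Gamma$ is nondecreasing, $\Gamma$ is positive. The rest of (ii) is in
Lemma \ref{limit}.

For (iii), we may pass to a subsequence along which
$\eps^{2/3}R\to r\in[0,\infty]$. If $r>0$, then by \eqref{sand} and Lemma
\ref{long} the limit points of $\eps^{-4/3}\Delta$ lie between the two
numbers $t_\pm^{-1/3}\Gamma(t_\pm^{-2/3}r)$. If $r=0$, then by \eqref{sand}
and Lemma \ref{short} the limit points of $\Delta/(\eps^2R)$ lie between the
two numbers $\sigma^2/(2Kt_\pm)$; here the term $c_\eta\eps^2$ is negligible
because $R\to\infty$. In both cases, let $\eta\to0$ and use (ii). \epf

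\section{Consequences for driving}\label{S5}

\subsection{Switching speeds of nearly optimal strategies}

A slope of size $\eps$ suggests corrections of size $\eps$ to the two
switching speeds. Much larger corrections are in fact necessary.

\begin{proposition}\label{third}
Under Assumptions \ref{A1} and \ref{A2}, consider for each small $\eps$ an
admissible strategy whose cost in Problem \ref{P} is
$m_\eps(\infty)+o(\eps^{4/3})$. Then the lower and upper limits of
$\E\,\D(L)/L$ as $L\to\infty$ are both asymptotic to
$\frac13\Gamma(\infty)\eps^{4/3}$. In particular, those of
$L^{-1}\E\sum_{x_i\le L}e_i^2$ are of exact order $\eps^{4/3}$.
\end{proposition}

The switching speeds thus deviate from $a$ and $b$ by about $\eps^{2/3}$ in
quadratic mean. For every four units of energy drawn from the hills in Lemma
\ref{bal}, one is spent on distorting the cycles.

\medskip
\pf Fix $t>0$. Lemma \ref{proj} with $\eta<t$ and Lemma \ref{long} give,
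after letting $\eta\to0$,
\[
\liminf_{L\to\infty}\frac1L\,\E\Big[t\D(L)+\eps\int_0^L\xi\psi_u(v)\Big]
\ge-\big(t^{-1/3}\Gamma(\infty)+o(1)\big)\eps^{4/3}.
\]
By Lemma \ref{bal} and Proposition \ref{main}, the upper limit of the same
expression with $t=1$ is $-(\Gamma(\infty)+o(1))\eps^{4/3}$. Subtracting,
\[
\liminf_{L\to\infty}\ (t-1)\frac{\E\,\D(L)}L\ge
\big((1-t^{-1/3})\Gamma(\infty)-o(1)\big)\eps^{4/3}.
\]
Divide by $t-1$, and let $t\to1$ from above and from below. The last claim
follows from \eqref{coer}. \epf

\subsection{The cheapest road}

A road built for the vehicle saves more than a random one. For a known
deterministic road, we define the saving as before, without the expectation.

\begin{proposition}\label{best}
Under Assumption \ref{A1}, the supremum of the saving over the measurable
roads with $|\xi|\le1$ and $L^{-1}\int_0^L\xi\to0$ is $\mu\eps+O(\eps^2)$,
where
\[
\mu=\min_{p\in\mathbf R}\frac1\Lambda\int_0^\Lambda|\Psi-p|\dd x>0 .
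\]
\end{proposition}

\pf The minimum is reached at a median $p$ of $\Psi$. Take
$\xi=-\mathrm{sign}(\Psi-p)$, with values on $\{\Psi=p\}$ chosen so that the
mean is zero. Lemmas \ref{bal} and \ref{real} with $\theta=0$ give a saving
of at least $\mu\eps-c\eps^2$.

Conversely, $\chi=|\Psi-p|-\mu$ has a bounded primitive, so
$\int_0^L\chi(x+\theta)(1+\theta')\dd x=O(1)$ for every phase. On any road of
the class, it follows that
\[
-\int_0^L\xi\,\Psi(x+\theta)\le\int_0^L|\Psi(x+\theta)-p|+o(L)
\le\mu L+c\int_0^L|\theta'|+o(L).
\]
Apply Lemmas \ref{bal} and \ref{proj} with $\eta=\frac12$, and use
$c\eps|\theta'|-\frac K6\theta'^2\le c'\eps^2$. \epf

\subsection{The Vir'Volt 2 model}

Without wind, the prototype of \cite{CM} has $f_0=-(k_1v^2+k_2)$ and
$f_1=f_0+k_3$, with positive constants $k_i$. The power $h$ is either constant
or equal to the power at the wheels, $\mathsf m k_3v$, where $\mathsf m$ is
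the mass. In both cases $G=h\,(k_1v^2+k_2)/k_3$ is strictly convex. Assumption
\ref{A1} therefore holds whenever $I$ lies between zero and the top speed and
contains the optimal cycle in its interior. For the power at the wheels,
\[
q=\mathsf m k_1\rho\,(v-a)(v-b)(v+a+b),\qquad
\psi_u=\mathsf m+\frac{q}{\rho\,v f_u},
\]
so $K$ and $\Psi$ are obtained by quadratures.

\begin{remark}
In this last case, the saving is entirely due to the start cost. If
$\alpha=0$, then $C(L)=\mathsf m\int_0^L(k_1v^2+k_2+\eps\xi)\dd x+O(1)$. By
Jensen's inequality, no road of mean slope zero is then cheaper than the flat
one.
\end{remark}

\begin{remark}
The controller of \cite{CM} depends on the length of the race, but the bound
without preview also holds for finite races. Lemma \ref{bal}, Lemma
\ref{proj} with $\eta=\frac12$, and \eqref{square} show that every strategy
with preview $0$ satisfies, for small $\eps$ and all $L$,
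\[
\E\,C(L)\ge m_0L-c(\eps^2L+1)-|\lambda|\,\big|\E\,T(L)-L/V\big| .
\]
So any controller without preview that keeps the speed in $I$ and arrives on
time up to $o(L)$ loses at least $(\Gamma(\infty)-o(1))\eps^{4/3}$ per unit of
distance, on long races, against a driver who has a map.
\end{remark}

\section{Conclusions}

Under Assumptions \ref{A1} and \ref{A2}, small random hills lower the
consumption of an on/off vehicle by an amount of order $\eps^{4/3}$. To
collect it, the driver has to steer the phase of the oscillation over about
$\eps^{-2/3}$ cycles. For $1\ll R\ll\eps^{-2/3}$ the saving is proportional to
the preview, and it is reached asymptotically by a light controller: the
sliding correlation and filter \eqref{filter}, followed by one linear update
of the two switching speeds per cycle.

The results are asymptotic, and we have not quantified how small $\eps$ must
be. In the prototype of \cite{CM} the starts account for less than one percent
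of the energy, and we do not claim a measurable gain in an actual race. The
constant $\Gamma(\infty)$ is characterized by \eqref{Gamma} but is not computed
in closed form. Finally, Assumption \ref{A2} describes an open road. Repeated
laps of a circuit are covered by the reduction of Section \ref{S3}, but not by
Proposition \ref{main}.

\end{document}
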